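# An elementary proof of the converse passivity theorem for time-invariant systems with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse passivity theorem of Khong and van der Schaft asserts that a bounded time-invariant system forms a finite-gain stable loop with every bounded passive system exactly when it is strictly passive. We give a short time-domain proof under two provisos: one gain bound serves for all the loops, and the system has fading memory in a weak sense, which is automatic if it is linear. Examples show that the assertion is false if either proviso is dropped. With no assumption on memory, the same proof shows that a common gain bound exists exactly when the strict passivity inequality holds for the running maximum of the supplied energy. The argument tests the system against a lossless time-varying integrator with one state. It uses neither the S-procedure nor the frequency domain.

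## 1. Introduction

The passivity theorem guarantees that a strictly passive system remains stable when any passive system is placed in feedback with it; see e.g. van der Schaft (2017). Its *converse* says that no weaker property gives this guarantee. The question arises in robotics, where a controlled robot must interact stably with an environment about which little is known except that it is passive (Colgate and Hogan, 1988; Stramigioli, 2015).

Khong and van der Schaft (2017, Section 4) stated such a converse for bounded time-invariant input-output maps. Their journal version (Khong and van der Schaft, 2018) restricts the given system to be linear and requires a gain bound that is uniform over the environments. Both proofs rest on the S-procedure lossless theorem of Megretski and Treil (1993). Both also pass from causal passive environments to arbitrary pairs of signals with nonnegative inner product, without constructing an environment that produces the pair.

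Later proofs avoid the S-procedure. Khong and Kao (2021) treat rational transfer matrices by a chain-scattering reduction to the converse small-gain theorem. Cyrus and Lessard (2021) give an algebraic proof for arbitrary nonlinear relations, but point out that the environment they construct is in general not causal.

This paper gives a direct proof with causal environments, whose only tools are the Cauchy–Schwarz inequality and the derivative of a square root. We charge a lossless integrator with slightly more than the peak energy that a given input delivers to the system. The integrator can then generate that input unaided, so the closed-loop gain bounds the size of the input in terms of the peak energy. Repeating the input many times replaces the peak energy by the net energy, and this gives strict passivity.

The 2017 statement cannot be proved as printed, because it is false (Example 5). Theorem 4 gives the exact condition for a uniform gain bound for *every* bounded time-invariant system. It also shows that this condition is strict passivity when the system has fading memory, and in particular when it is linear. Under the fading memory assumption, the same construction settles the two other versions in the 2017 paper, one of which needs a different conclusion. Our environments are time-varying, as that paper allows, so we do not recover the results of Colgate and Hogan or of Khong and Kao for time-invariant environments.

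The ingredients have precedents. The closest in spirit is Stramigioli (2015), who constructs a passive system that extracts an arbitrarily large amount of energy from a non-passive state-space system. Our integrator and its modulation are the *energy tank* of robotics (Duindam and Stramigioli, 2004); the scalar device is the varspring of Georgiou et al. (2020). Sums of widely spaced shifts also drive the argument of Megretski and Treil. For the small-gain theorem, Shamma (1991) proved a converse under fading memory. Freeman (2004) showed that general nonlinear systems call for a weaker "conditional gain", and condition (4) below plays a similar role for passivity.

## 2. Notation and preliminaries

Let $\mathbf L_2$ and $\mathbf L_{2e}$ be the spaces of square-integrable and locally square-integrable functions $[0,\infty)\to\mathbb R^n$, and write
$$
\langle u,v\rangle_T:=\int_0^T u(t)^\top v(t)\,dt,\qquad \|u\|_T^2:=\langle u,u\rangle_T .
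$$
The subscript is omitted when $T=\infty$. The truncation $P_T$ sets a signal to zero from time $T$ on. The shift $S_T$ delays a signal by $T$ and fills $[0,T)$ with zeros. Throughout, $\xi\in\mathbb R^n$ is a fixed unit vector.

A *system* is a map $\Sigma:\mathbf L_{2e}\to\mathbf L_{2e}$ that is causal, i.e. $P_T\Sigma P_T=P_T\Sigma$ for all $T$. It is *time-invariant* if it commutes with all shifts, and *bounded* if $\|\Sigma u\|_T\le K\|u\|_T$ for some $K$ and all $u,T$. It is *passive*, *output strictly passive* or *strictly passive* if, for some $\epsilon>0$ and all $u,T$, the supplied energy $\langle u,\Sigma u\rangle_T$ is at least
$$
0,\qquad \epsilon\|\Sigma u\|_T^2,\qquad\text{or}\qquad \epsilon\big(\|u\|_T^2+\|\Sigma u\|_T^2\big),
$$
respectively.

A *pulse* is an $\mathbf L_2$ signal of bounded support. We say that a bounded time-invariant $\Sigma$ has *fading memory* if, for all pulses $p,u$ and all $\tau>0$,
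$$
\lim_{T\to\infty}\int_0^\tau\big|(\Sigma(p+S_Tu))(T+t)-(\Sigma u)(t)\big|^2dt=0. \tag{1}
$$
No rate or uniformity is required. Every bounded linear time-invariant system satisfies (1), since the integral is then at most $\int_T^\infty|\Sigma p|^2dt$. So does a time-invariant state-space system started at the origin, provided that its state tends to the origin after each pulse and that its output on bounded intervals depends continuously, in $\mathbf L_2$, on the initial state.

**Lemma 1.** *Let $\Sigma$ have fading memory. For $j\ge1$, let $u^j$ be a pulse supported in $[0,\tau_j]$, and let $\eta_j>0$. There are times $T_1\ge1$ and $T_{j+1}\ge T_j+\tau_j+1$ such that the pulse train $w:=\sum_jS_{T_j}u^j$ and the pieces $z^j(t):=z(T_j+t)$ of its response $z:=\Sigma w$ satisfy $\|z^j-\Sigma u^j\|_{\tau_j}\le\eta_j$.*

*Proof.* Choose the $T_j$ in turn by (1), with $p$ the sum of the pulses already placed. By causality, later pulses do not change the earlier output. ∎

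The feedback interconnection $\Sigma_1\|\Sigma_2$ is given by
$$
u_1=e_1-y_2,\qquad u_2=e_2+y_1,\qquad y_1=\Sigma_1u_1,\qquad y_2=\Sigma_2u_2. \tag{2}
$$
With $\mathbf e:=(e_1,e_2)$ and $\mathbf y:=(y_1,y_2)$, every solution satisfies
$$
\langle u_1,y_1\rangle_t+\langle u_2,y_2\rangle_t=\langle \mathbf e,\mathbf y\rangle_t . \tag{3}
$$

**Definition 2.** The loop $\Sigma_1\|\Sigma_2$ has *gain at most* $\gamma$ if every solution of (2) in $\mathbf L_{2e}$ satisfies $\|\mathbf y\|_T\le\gamma\|\mathbf e\|_T$ for all $T$. It has *finite gain* if this holds for some $\gamma>0$. We call $\Sigma_1$ *uniformly stable* if one $\gamma$ serves for all bounded passive $\Sigma_2$.

This is the convention of Khong and van der Schaft (2018). It gives the usual gain when the loop is *well-posed*, that is, when (2) has a unique solution depending causally on $\mathbf e$. Remark 7 discusses well-posedness.

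## 3. Lossless generation of signals

In this section we observe that a passive system can produce any prescribed output for as long as its stored energy lasts. For $b\in\mathbf L_{2e}$, define the *tank* $\Gamma_b$ by
$$
\dot x=b^\top v,\qquad x(0)=0,\qquad \Gamma_bv=bx,
$$
where $x$ is scalar. The tank is linear and causal. It is passive because $\langle v,\Gamma_bv\rangle_T=\frac12x(T)^2$. By the Cauchy–Schwarz inequality $\|\Gamma_bv\|_T\le\|b\|_T^2\|v\|_T$, so it is bounded if $b\in\mathbf L_2$.

**Lemma 3.** *Let $v,r\in\mathbf L_{2e}$. Suppose that $b$ is given on $[0,s)$ and that the input $v$ brings the tank to $x(s)=a>0$. If $a^2+2\int_s^tv^\top r>0$ for all $t\ge s$, then the continuation*
$$
x(t):=\Big(a^2+2\int_s^t v^\top r\Big)^{1/2},\qquad b(t):=\frac{r(t)}{x(t)}\qquad(t\ge s)
$$
*gives $b\in\mathbf L_{2e}$ and $\Gamma_bv=r$ on $[s,\infty)$.*

*Proof.* The function $x$ is positive and locally absolutely continuous, with $\dot x=v^\top r/x=b^\top v$ and $bx=r$. ∎

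## 4. Passivity conditions for stable interaction

We first prove the main result and show that its hypotheses cannot be dropped. We then turn to the two other versions.

**Theorem 4.** *Let $\Sigma_1$ be bounded and time-invariant.*

*(a) $\Sigma_1$ is uniformly stable if, and only if, there is $\epsilon>0$ such that*
$$
\max_{0\le t\le T}\langle u,\Sigma_1u\rangle_t\ \ge\ \epsilon\big(\|u\|_T^2+\|\Sigma_1u\|_T^2\big)\qquad\forall u\in\mathbf L_{2e},\ T>0. \tag{4}
$$

*(b) If $\Sigma_1$ has fading memory, in particular if it is linear, then it is uniformly stable if, and only if, it is strictly passive.*

*Proof.* (a) Sufficiency is the classical estimate. By (4), (3) and passivity of $\Sigma_2$,
$$
\epsilon\big(\|u_1\|_T^2+\|y_1\|_T^2\big)\le\max_{t\le T}\langle\mathbf e,\mathbf y\rangle_t\le\|\mathbf e\|_T\|\mathbf y\|_T .
$$
Since $\mathbf y=(0,e_1)+(y_1,-u_1)$, we obtain
$$
\|\mathbf y\|_T\le\|\mathbf e\|_T+\sqrt{\|\mathbf e\|_T\|\mathbf y\|_T/\epsilon}\le\Big(1+\frac1{2\epsilon}\Big)\|\mathbf e\|_T+\frac12\|\mathbf y\|_T .
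$$
The gain is therefore at most $2+1/\epsilon$.

For necessity, let $\gamma$ be the common gain bound, and fix $u$ and $T$. Replacing $(u,T)$ by $(S_1P_Tu,T+1)$ changes neither side of (4). We may thus assume that $u$ vanishes outside $[1,T]$, so that $y:=\Sigma_1u$ vanishes on $[0,1]$. Let $m\ge0$ be the maximum in (4), and take any $a>\sqrt{2m}$. Set
$$
b=\xi,\quad e_1=at\,\xi,\quad e_2=a\xi\quad\text{on }[0,1),\qquad e_1=e_2=0\quad\text{on }[1,\infty),
$$
and drive the tank with $e_2+y$. On $[0,1)$ its state is $at$ and its output is $e_1$. For $t\ge1$ we have $a^2-2\langle u,y\rangle_t\ge a^2-2m>0$, so Lemma 3 continues $b$ in such a way that the output is $-u$. There $|b|\le|u|/\sqrt{a^2-2m}$, so $b\in\mathbf L_2$.

Hence $\Sigma_2:=\Gamma_b$ is bounded and passive, and (2) holds with $u_1=u$, $y_1=y$ and $y_2=e_1-u$. As $e_1$ and $u$ occupy disjoint time intervals,
$$
\|u\|_T^2+\|y\|_T^2\le\|\mathbf y\|_T^2\le\gamma^2\|\mathbf e\|_T^2=\tfrac43\gamma^2a^2 .
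$$
Letting $a^2\downarrow2m$ gives (4) with $\epsilon=3/(8\gamma^2)$.

(b) Strict passivity clearly implies (4). Conversely, assume (4), and suppose that strict passivity fails for the same $\epsilon$. Then some nonzero pulse $u$ supported in $[0,\tau]$, with $y:=\Sigma_1u$, satisfies
$$
\langle u,y\rangle_\tau<\lambda\big(\|u\|_\tau^2+\|y\|_\tau^2\big)\qquad\text{for some }\lambda\in(0,\epsilon). \tag{5}
$$
By Lemma 1, form an infinite train $w$ of copies of $u$, with response $z$, such that every piece $z^j$ satisfies (5) in place of $y$, and $\|z^j\|_\tau\le\|y\|_\tau+1$.

In the integral $\langle w,z\rangle_t$, the gaps contribute nothing and the completed pulses are bounded by (5). The pulse in progress, if any, contributes at most $C:=\|u\|_\tau(\|y\|_\tau+1)$. So (4) yields
$$
\epsilon\big(\|w\|_T^2+\|z\|_T^2\big)\le\lambda\big(\|w\|_T^2+\|z\|_T^2\big)+C\qquad\forall T>0.
$$
This is impossible, since $\lambda<\epsilon$ and $\|w\|_T\to\infty$. ∎

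The first theorem in Section 4 of Khong and van der Schaft (2017) is part (b) without uniformity and without fading memory. Each omission makes it false.

**Example 5.** (i) The system $\Sigma_1=0$ forms a well-posed loop of finite gain with every bounded $\Sigma_2$, and it is not strictly passive; cf. Khong and Kao (2021, Remark 2).

(ii) For $n=1$, let
$$
(\Sigma_1u)(t):=\big(1+5\cos(\|u\|_t^2)\big)\,u(t).
$$
This system is time-invariant and bounded, with $K=6$. Its supplied energy is $\langle u,\Sigma_1u\rangle_t=F(\|u\|_t^2)$, where $F(s):=s+5\sin s$. Since $F(3\pi/2)<0$, it is not even passive.

On the other hand, $\max_{[0,s]}F\ge s/2$. To see this, evaluate $F$ at $s$ if $s\le\pi$, and otherwise at the largest multiple of $\pi$ not exceeding $s$. Hence (4) holds with $\epsilon=1/74$, and $\Sigma_1$ is uniformly stable.

Khong and van der Schaft (2018, Theorem 3.2 of the arXiv version) allow a passive linear time-varying summand in $\Sigma_1$. Part (b) does not extend to that class.

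**Example 6.** For $n=1$, let $(\Sigma_1u)(t):=u(t)-3u(t-1)$ on $[1,2)$, and $(\Sigma_1u)(t):=u(t)$ elsewhere. This is $-2I$ plus a bounded linear passive system. It is not passive, since $u\equiv1$ supplies energy $-1$ on $[0,2]$.

The maximum $m$ in (4) is at least $\int_0^{\min(1,T)}u^2dt$. Hence $m\ge\langle u,\Sigma_1u\rangle_T\ge\|u\|_T^2-3\sqrt m\,\|u\|_T$, which gives $\|u\|_T\le4\sqrt m$. As $\Sigma_1$ is bounded, (4) holds. The sufficiency proof did not use time-invariance, so $\Sigma_1$ is uniformly stable.

**Remark 7 (well-posedness).** Suppose that $\|\Sigma_1u-\Sigma_1u'\|_T\le L\|u-u'\|_T$ for all $u,u',T$, as is true of bounded linear systems. Then $\Sigma_1\|\Gamma_b$ is well-posed. Indeed, given the past, the map $u_1\mapsto e_1-\Gamma_b(e_2+\Sigma_1u_1)$ is a contraction on any bounded interval over which $L\int|b|^2<1$, and finitely many such intervals cover $[0,T]$. For these systems, Theorem 4 remains true if only well-posed loops are counted.

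One cannot instead *demand* well-posedness for all bounded passive $\Sigma_2$, as a literal reading of the 2017 definition would do. No bounded $\Sigma_1$ satisfying (4) meets that demand. To see this, let $y$ be the response to $u\equiv\xi$, so that $P_ty\ne0$ for all $t>0$ by (4). Put $g(t):=(2+2|y(t)|)\xi$ and
$$
(\Sigma_2v)(t):=\begin{cases}g(t)-\xi&\text{if }P_tv=P_t(g+y),\\ v(t)&\text{otherwise.}\end{cases}
$$
This map is causal. It is passive and bounded because $(g+y)^\top(g-\xi)\ge0$ and $|g-\xi|\le2|g+y|$ pointwise. Yet for $e_1=e_2=g$, both $u_1=0$ and $u_1\equiv\xi$ solve (2). With that demand and a uniform gain bound, the "only if" half of the 2017 statement is thus vacuously true, and the "if" half is false.

**Remark 8 (non-causal environments).** If $\Sigma_2$ may be any bounded map on $\mathbf L_2$ with $\langle v,\Sigma_2v\rangle\ge0$, and gains are measured over $[0,\infty)$, then no assumption on memory is needed (Cyrus and Lessard, 2021). In that setting a rank-one map can replace the tank. Let $y=\Sigma_1u$ and $\lambda>0$, and suppose that $d:=\lambda\|u\|^2-\langle u,y\rangle>0$. The map $v\mapsto u\langle u,v\rangle/d$ sends $y-\lambda u$ to $-u$, so the input $\mathbf e=(0,-\lambda u)$ exhibits gain at least $1/\lambda$. A common bound $\gamma$ therefore forces $\langle u,\Sigma_1u\rangle\ge\|u\|^2/\gamma$ on $\mathbf L_2$, which for a bounded system is strict passivity.

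We now let the gain depend on the environment. The second version in Khong and van der Schaft (2017) concerns output strictly passive environments, and concludes that $\Sigma_1$ is output strictly passive. The correct conclusion is passivity, as Khong and Kao (2021, Proposition 2) found for rational transfer matrices. A nonzero skew-symmetric matrix shows that the two conclusions differ.

**Theorem 9.** *Let $\Sigma_1$ be bounded and time-invariant, with fading memory. Then $\Sigma_1\|\Sigma_2$ has finite gain for each output strictly passive $\Sigma_2$ if, and only if, $\Sigma_1$ is passive.*

*Proof.* For sufficiency, let $\delta$ be the output strict passivity constant of $\Sigma_2$, and $K$ a bound for $\Sigma_1$. By (3), $\delta\|y_2\|_T^2\le\|\mathbf e\|_T\|\mathbf y\|_T$. By (2), $\|\mathbf y\|_T\le K\|\mathbf e\|_T+(K+1)\|y_2\|_T$. As before, these give gain at most $2K+(K+1)^2/\delta$.

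For necessity, suppose that $\Sigma_1$ is not passive. Then some nonzero pulse $u$ supported in $[0,\tau]$ has $\langle u,\Sigma_1u+\delta u\rangle_\tau<0$ for some $\delta>0$. By Lemma 1, form a train $w$ of copies of $u$ whose response $z$ has uniformly bounded pieces with $\langle u,z^j+\delta u\rangle_\tau<0$. Then $\langle w,z+\delta w\rangle_t$ is bounded above.

Apply the construction in Theorem 4(a) to the pair $(w,z+\delta w)$, with $a$ large. It gives $b\in\mathbf L_{2e}$ and pulses $e_1,e_2$ such that
$$
\Gamma_b(e_2+z+\delta w)=e_1-w .
$$
Let $\Sigma_2$ be the leaking tank $\dot x=b^\top(v-\delta bx)$, $x(0)=0$, $\Sigma_2v=bx$. It is output strictly passive, since
$$
\langle v,\Sigma_2v\rangle_T=\tfrac12x(T)^2+\delta\|\Sigma_2v\|_T^2 .
$$
It maps $e_2+\delta e_1+z$ to $e_1-w$, along the same state trajectory as $\Gamma_b$ above. So for the $\mathbf L_2$ input $(e_1,e_2+\delta e_1)$, the loop has a solution with $u_1=w$ and $y_2=e_1-w\notin\mathbf L_2$. ∎

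Output strictly passive systems are bounded. Under fading memory, finite gain with each bounded passive $\Sigma_2$ therefore implies passivity of $\Sigma_1$, even without uniformity.

The third version has no external signal $e_2$. Under fading memory it holds with its original conclusion, and no uniformity is needed.

**Theorem 10.** *Let $\Sigma_1$ be bounded and time-invariant, with fading memory, and let $e_2=0$. Then $\Sigma_1\|\Sigma_2$ has finite gain from $e_1$ to $y_1$ for each passive $\Sigma_2$, not necessarily bounded, if, and only if, $\Sigma_1$ is output strictly passive.*

*Proof.* For sufficiency, (3) gives $\epsilon\|y_1\|_T^2\le\langle e_1,y_1\rangle_T$, so the gain is at most $1/\epsilon$.

For necessity, suppose that $\Sigma_1$ is not output strictly passive. For each $k\ge1$ there is then a pulse $u^k$ supported in $[0,\tau_k]$ such that $y^k:=P_{\tau_k}\Sigma_1u^k$ satisfies
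$$
2g_k:=\tfrac1k\|y^k\|^2-\langle u^k,y^k\rangle>0 .
$$
In particular $y^k\neq0$. Put $C_k:=2\|u^k\|\|y^k\|$, and choose integers $N_k$ with $N_kg_k\ge C_{k+1}$ and $N_k\|y^k\|^2\ge1$.

Form a train $w$ consisting of $N_1$ copies of $u^1$, then $N_2$ copies of $u^2$, and so on, and let $z:=\Sigma_1w$. Let $\lambda(t)$ equal $1/k$ during the copies of $u^k$ and $0$ in the gaps, and put $r:=\lambda z-w$. By Lemma 1 we can arrange that, on each copy of $u^k$, the integral of $z^\top r$ is at least $g_k$ and the norm of $z$ lies between $\frac12\|y^k\|$ and $2\|y^k\|$. An unfinished copy then contributes at least $-C_k$ to that integral. The choice of the $N_k$ gives $\langle z,r\rangle_t\ge-C_1$ for all $t$, and $z\notin\mathbf L_2$.

Take $s$ with $\|z\|_s>0$, and set $b=cz$ on $[0,s)$. The input $z$ brings the tank to $x(s)=c\|z\|_s^2$. For large $c$, Lemma 3 continues $b$ so that $\Gamma_bz=r$ after time $s$. With $\Sigma_2:=\Gamma_b$ and $e_1:=w+\Gamma_bz$, the loop has the solution $u_1=w$, $y_1=z$, and $e_1=\lambda z$ after time $s$. Since $\lambda(t)\to0$ and $\|z\|_T\to\infty$, we get $\|e_1\|_T/\|y_1\|_T\to0$. ∎

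## 5. Conclusions

A bounded time-invariant system admits one gain bound against all bounded passive environments exactly when it satisfies the peak inequality (4). Lossless linear time-varying environments with one state suffice to test this. Under fading memory, and so for every bounded linear time-invariant system, (4) is equivalent to strict passivity. Without an assumption on memory it need not even imply passivity.

## References

Colgate, J.E. and Hogan, N. (1988). Robust control of dynamically interacting systems. *International Journal of Control*, 48(1), 65–88.

Cyrus, S. and Lessard, L. (2021). Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900.

Duindam, V. and Stramigioli, S. (2004). Port-based asymptotic curve tracking for mechanical systems. *European Journal of Control*, 10(5), 411–420.

Freeman, R.A. (2004). Conditional gain is necessary and sufficient for the robust stabilization of nonlinear systems. In *Proc. 43rd IEEE Conference on Decision and Control*.

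Georgiou, T.T., Jabbari, F., and Smith, M.C. (2020). Principles of lossless adjustable one-ports. *IEEE Transactions on Automatic Control*, 65(1). arXiv:1905.06504.

Khong, S.Z. and Kao, C.-Y. (2021). Converse theorems for integral quadratic constraints. *IEEE Transactions on Automatic Control*, 66(8), 3695–3701. Numbering as in arXiv:1905.10600.

Khong, S.Z. and van der Schaft, A. (2017). Converse passivity theorems. arXiv:1701.00249.

Khong, S.Z. and van der Schaft, A. (2018). On the converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 97, 58–63. arXiv:1707.00148.

Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3(3), 301–319.

Shamma, J.S. (1991). The necessity of the small-gain theorem for time-varying and nonlinear systems. *IEEE Transactions on Automatic Control*, 36(10), 1138–1147.

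Stramigioli, S. (2015). Energy-aware robotics. In *Mathematical Control Theory I*, Lecture Notes in Control and Information Sciences 461, 37–50. Springer.

van der Schaft, A. (2017). *$L_2$-Gain and Passivity Techniques in Nonlinear Control*, 3rd edition. Springer.
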